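# Index Distribution of Lévy Random Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the number $N_+$ of positive eigenvalues of an $N\times N$ real symmetric matrix whose entries on and above the diagonal are independent, with a common symmetric $\alpha$-stable law, $0<\alpha<2$. The case $\alpha=1$ is the matrix with independent Cauchy entries. Smooth linear statistics of these matrices generally fluctuate on the scale $\sqrt N$. We prove that the index is far more rigid: for all sufficiently small real $\lambda$, uniformly in $N$,
$$\ln\mathbb E\,e^{\pi\lambda(N_+-N/2)}=\tfrac12\lambda^2\ln N+O(|\lambda|^{1/2}).$$
Consequently $N_+$ is asymptotically Gaussian and $\mathrm{Var}(N_+)\sim\pi^{-2}\ln N$. The prefactor does not depend on $\alpha$. It equals that of the Gaussian orthogonal ensemble and is half that of the real rotationally invariant Cauchy ensemble. The proof is a cavity analysis of the resolvent at zero energy, valid down to the scale of the level spacing.

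## 1. Introduction

Random matrices with real spectrum come mostly in two families. Rotationally invariant ensembles have an explicit eigenvalue density and can be treated as Coulomb gases. Matrices with independent entries in general have no such description. A basic observable on which the two can be compared is the *index* $N_+$, the number of positive eigenvalues. When the matrix models the Hessian of a random landscape, $N_+$ counts the stable directions at a stationary point.

For the Gaussian orthogonal ensemble (GOE), Cavagna, Garrahan and Giardina [1] found that $N_+$ has Gaussian fluctuations around $N/2$, with
$$\mathrm{Var}(N_+)\sim\frac{1}{\pi^2}\ln N. \tag{1}$$
The large deviations were computed in [2]. The central limit theorem has been proved for the Gaussian ensembles [3] and for Wigner matrices with light-tailed entries [4].

Marino, Majumdar, Schehr and Vivo [5] asked how robust this law is. They studied the invariant Cauchy ensemble, whose spectral density has tails $x^{-2}$, and found a prefactor twice as large as in (1). They attributed the doubling to the absence of a spectral edge.

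There is a second natural Cauchy matrix, the one with *independent* Cauchy entries. It is the case $\alpha=1$ of the Lévy matrices of Cizeau and Bouchaud [6], whose entries are $\alpha$-stable. The limiting spectral density again has no edge, and decays as $|x|^{-1-\alpha}$ [7]. For $\alpha<1$ localized states appear at large energy [8, 10]. Delocalization and GOE local statistics are known at nonzero energies for $\alpha>1$, and at small energies for almost every $\alpha$ [9].

Globally, however, Lévy matrices are very unlike Coulomb gases. Their linear statistics fluctuate on the scale $\sqrt N$ [11], and their spectral measure has large deviations at speed $N$ [12], as for independent points. As far as we know, the best published bound on their index is $\mathrm{Var}(N_+)=O(N)$, which follows from interlacing.

The purpose of this paper is to determine the fluctuations of the index for these matrices.

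**Theorem.** *Let $0<\alpha<2$. Let $H$ be an $N\times N$ real symmetric matrix whose entries $H_{jk}$, $j\le k$, are independent with a common nondegenerate symmetric $\alpha$-stable law. There are $C,\lambda_0>0$, depending only on $\alpha$, such that for all $N\ge1$ and all real $|\lambda|\le\lambda_0$,*
$$\Big|\ln\mathbb E\,e^{\pi\lambda(N_+-N/2)}-\frac{\lambda^2}{2}\ln N\Big|\le C|\lambda|^{1/2}. \tag{2}$$

**Corollary.** *For these matrices, $\pi(N_+-N/2)/\sqrt{\ln N}$ converges to a standard Gaussian in law and with all moments. In particular (1) holds. Moreover, for some $c=c(\alpha)>0$,*
$$\ln\mathbb P\Big(N_+\ge\frac N2+x\Big)\sim-\frac{\pi^2x^2}{2\ln N}\qquad\text{when }\sqrt{\ln N}\ll x\le c\ln N. \tag{3}$$

The GOE law therefore survives even when the entries have no mean. The two Cauchy matrices have the same spectral tail exponent but different prefactors. Outside the invariant family, the absence of an edge does not by itself double the variance.

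The proof rests on a separation between moduli and phases. The diagonal entries of $(\eta+\mathrm iH)^{-1}$ have moduli that remain random as $N\to\infty$, which is the source of the $\sqrt N$ fluctuations. The index is governed by their phases. We show that adding a row contracts the phases, so that they have size $(N\eta)^{-1/2}$, and we then compute their variance.

Several ingredients are borrowed. We use the series representation of stable laws [13]. Our order parameter is a version of that of Bordenave and Guionnet [8], who also use Gaussian linearization for quadratic forms in stable vectors. Contraction of a Lyapunov function on a half-plane is an idea from the Anderson model on trees [14]. Computing a Laplace transform from self-consistent equations under a tilted measure follows Johansson [15].

The paper is organized as follows. Section 2 sets up the cavity equations. Section 3 controls the resolvent on all scales $\eta\gtrsim1/N$. Section 4 gives the asymptotics of the phases, and Section 5 deduces the theorem. We conclude in Section 6. Two technical lemmas are proved in the appendices.

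## 2. Cavity formulation and equation for the resolvent

### Notation

Put $s=\alpha/2$ and $c_s=s/\Gamma(1-s)$. Let $w_1>w_2>\cdots$ be a Poisson process of intensity $c_sw^{-1-s}dw$, and let $\xi_k$ be independent uniform signs. The sum $W=\sum w_k$ satisfies $\mathbb Ee^{-uW}=e^{-u^s}$, so all its negative moments are finite. The series $\sum\xi_k\sqrt{w_k}$ is symmetric $\alpha$-stable [13].

Since the index is scale invariant, we take the entries of $H$ distributed as $N^{-1/\alpha}$ times this series. We extend $H$ to an infinite array and write $H_n$ for its $n\times n$ corner. For $\eta>0$ set
$$K=N\eta,\qquad R=(\eta+\mathrm iH_n)^{-1},\qquad\Theta_n(\eta)=\operatorname{tr}\arctan(H_n/\eta).$$
Then $\partial_\eta\Theta_n=\operatorname{Im}\operatorname{tr}R$, and $\Theta_N(0)=\pi(N_+-N/2)$ almost surely. Write $R_{jj}=x_j(1+\mathrm it_j)$ with $x_j>0$ and $t_j$ real. The Ward identity reads
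$$\operatorname{Re}R=\eta RR^*,\qquad\sum_k|R_{jk}|^2=x_j/\eta. \tag{4}$$

The order parameter is
$$Q_\tau=\frac1N\sum_jx_j^s(1+\mathrm i\tau t_j)^s,\qquad0\le\tau\le1.$$
To describe its limit, define for $a>0$ and $\operatorname{Re}z>0$
$$\Phi_a(z)=\frac1{\Gamma(a)}\int_0^\infty u^{a-1}e^{-u\eta-u^sz}\,du.$$
For $z>0$ this equals $\mathbb E(\eta+z^{1/s}W)^{-a}$. Let $q>0$ be the unique solution of $\Phi_s(q)=q$, which is smooth in $\eta\ge0$. Put
$$m=\Phi_1(q),\qquad\Lambda=\sup_\tau|Q_\tau/q-1|.$$
We have
$$-1\le\Phi_s'(q)<0,\qquad\Phi_a'(q)=-\frac{a\Phi_a(q)}{sq}+O(\eta),\qquad|\Phi_s''(z)|\le\frac Cq\ \text{ for }|z-q|\le\frac q4. \tag{5}$$
The first two statements follow by differentiation. The last holds with an absolute constant, because $|\Phi_s|\le2q$ on $|z-q|\le q/2$. From (4) we also get
$$|\eta\partial_\eta Q_\tau|\le Q_0,\qquad|\eta^2\partial_\eta^2Q_1|\le CQ_0. \tag{6}$$

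To measure the phases we use, for $\ell=1,2$,
$$f_\ell(x)=c_s\int_0^\infty(1-\cos ux)^\ell e^{-u}\frac{du}{u^{1+s}},\qquad g_{\ell,a}(x)=\frac1{\Gamma(a)}\int_0^\infty(1-\cos ux)^\ell e^{-u}\frac{du}{u^{1-a}}.$$
Thus $f_1=\operatorname{Re}(1+\mathrm ix)^s-1$ and $g_{1,a}=1-\operatorname{Re}(1+\mathrm ix)^{-a}$. Also $f_2(x)=2f_1(x)-\frac12f_1(2x)$, and likewise for $g$. Up to constants, $f_\ell\asymp\min(x^{2\ell},|x|^s)$ and $g_{\ell,a}\asymp\min(x^{2\ell},1)$.

Put $\kappa_0=\frac{1-s}{1+s}$ and fix $\kappa_0<\kappa_1<\kappa<1$. There is $\tau_0\in(0,\frac12]$ such that
$$(1+t^2)^{-s}f_\ell(\tau_0t)\le\kappa_1\,g_{\ell,s}(\tau_0t)\qquad(t\in\mathbb R,\ \ell=1,2). \tag{7}$$
Indeed, $f_\ell/g_{\ell,s}\to\prod_{j=1}^{2\ell-1}\frac{j-s}{j+s}\le\kappa_0$ as $x=\tau_0t\to0$. Away from $x=0$ this ratio is $O(|x|^s)$, while $(1+t^2)^{-s}\le(\tau_0/|x|)^{2s}$.

Define
$$D=\frac1N\sum_jx_j^sf_1(\tau_0t_j)=\operatorname{Re}Q_{\tau_0}-Q_0.$$
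Comparing term by term gives
$$Q_\tau=Q_0+\mathrm i\tau\operatorname{Im}Q_1+O(D). \tag{8}$$

Brackets $\langle\cdot\rangle$ denote the average over independent indices with law $\nu_j=x_j^s/(NQ_0)$. Put
$$\rho_{jk}=\frac{R_{jk}}{\sqrt{x_jx_k}},\qquad\hat\rho=\rho\,\mathbf 1_{|\rho|<1},\qquad\gamma=\min(3s,2),\qquad\psi(z)=\min(|z|^2,|z|^\gamma).$$
For $0\le b\le1$ let $G_b=\langle\psi(\rho)\mathbf 1_{|\rho|\ge b}\rangle$, and write $G=G_0$.

**Constants.** We shall choose a small $\delta$, then a large $\eta_*\ge2$, then a small $\lambda_0$, all depending only on $\alpha$. Throughout, $\eta\le\eta_*$, $|n-N|\le A\ln K$ for an arbitrary fixed $A$, and $K$ exceeds a large constant $K_0$. In particular $n/N=1+O(\ln K/K)$.

### Adding one or two rows

Label two new rows $0$ and $0'$, and let $h,h'\in\mathbb R^n$ be their entries in the old columns. Superscripts $+$ and $++$ refer to sizes $n+1$ and $n+2$, and $\mathbb E_0$ is expectation given $H_n$.

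Let $J_k$ be independent labels of law $\nu$, and put $V=Q_0^{1/s}W$ and $p_k=w_k/W$. By Poisson thinning we may write exactly
$$h=\sqrt V\sum_k\xi_k\sqrt{p_k}\;x_{J_k}^{-1/2}e_{J_k}, \tag{9}$$
and similarly for $h'$ with independent primed variables.

The block of $R^{++}$ on $\{0,0'\}$ is the inverse of the Schur complement $\boldsymbol\Sigma=\begin{pmatrix}\Sigma&\Sigma''\\ \Sigma''&\Sigma'\end{pmatrix}$. Here
$$\Sigma=\eta+V(1+\mathrm iT+Z),\qquad\Sigma''=\mathrm iH_{00'}+\sqrt{VV'}\,Z'',$$
$$T=\frac{H_{00}}V+\sum_kp_kt_{J_k},\quad Z=\sum_{k\ne l}\xi_k\xi_l\sqrt{p_kp_l}\,\rho_{J_kJ_l},\quad Z''=\sum_{k,l}\xi_k\xi'_l\sqrt{p_kp'_l}\,\rho_{J_kJ'_l},$$
and $\Sigma',T',Z'$ are the primed versions of $\Sigma,T,Z$.

Put $\sigma=\operatorname{Re}\Sigma$ and $\theta=-\arg\Sigma\in(-\frac\pi2,\frac\pi2)$. For one added row,
$$R^+_{00}=\frac1\Sigma,\quad R^+_{0j}=-\frac{\mathrm i(Rh)_j}\Sigma,\quad R^+_{jj}=R_{jj}-\frac{(Rh)_j^2}\Sigma,\quad\Theta_{n+1}=\Theta_n-\theta. \tag{10}$$
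The last identity holds modulo $2\pi$ by the determinant formula, and exactly by continuity from $\eta=\infty$. Note that $t_0^+=\tan\theta$ and $x_0^+=\sigma^{-1}\cos^2\theta$. Let $\Delta=\sup_\tau|Q_\tau^+-Q_\tau|$.

We need some variables to bound errors. Let $S_b^2$ be the sum of the squared moduli of those terms of $Z,Z',Z''$ that have $|\rho|\ge b$. Define
$$\zeta_b=\min\Big(1,S_b+\frac{|H_{00'}|}{\sqrt{VV'}}\Big),\qquad\zeta=\zeta_0,\qquad\omega=\min(1,\zeta+|T|+|T'|),$$
$$B=1+\|(\operatorname{Re}\boldsymbol\Sigma)^{-1}\|+\frac1V+\frac1{V'}+\frac{|Z|+|Z'|+|Z''|}{S_0}.$$
The variables $\zeta_b$ and $\omega$ do not depend on the signs. Since $\operatorname{Re}\boldsymbol\Sigma^{-1}=\boldsymbol\Sigma^{-1}(\operatorname{Re}\boldsymbol\Sigma)\overline{\boldsymbol\Sigma}^{-1}$, we have for $j,k\in\{0,0'\}$
$$|R^{++}_{jk}|\le B,\qquad|R^{++}_{jk}|^2\le Bx_j^{++},\qquad\sigma^{-1}\le B. \tag{11}$$
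Also $|\theta|+|\Theta_{n+2}-\Theta_n|\le CB\omega$. This follows by expansion when $B\omega$ is small, and is trivial otherwise.

**Lemma 1.** *We always have $\Delta\le CK^{-s}$. If $\Lambda\le\delta$, then $1/N\le G_b\le CK^{-s}$ and, for each fixed $P$,*
$$\mathbb E_0B^P\le C,\quad\mathbb E_0[B^P\zeta_b^2]\le CG_b,\quad\mathbb E_0[B^P\omega^2]\le C(D+G),\quad\mathbb E_0[(1+|\Sigma|^{-1})^2\Delta]\le CG.$$

The proof is in Appendix A. For the rest of this section assume $\Lambda\le\delta$, and set
$$\mathcal E=\mathbb E_0[B^5\zeta(\zeta\omega+\zeta_1)]+(\eta+\Lambda)G+1/N.$$
By Lemma 1, $\mathcal E\le CG$. For complex $z$ write $z^{(\tau)}=\operatorname{Re}z+\mathrm i\tau\operatorname{Im}z$.

**Lemma 2.** *For $a\in\{s,1\}$ and $0\le\tau\le1$,*
$$\mathbb E_0(\Sigma^{(\tau)})^{-a}=\Phi_a(Q_\tau)+a(a+s)\Phi_a(q)\langle(\hat\rho^{(\tau)})^2\rangle+O(\mathcal E). \tag{12}$$

*Proof.* Put $Y=\eta+V(1+\mathrm i\tau T)$ and $z=VZ^{(\tau)}/Y$, so that $\Sigma^{(\tau)}=Y(1+z)$. The Poisson exponential formula gives
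$$\mathbb E_0e^{-uY}=\exp\big(-u\eta-u^sQ_\tau-c(\tau u)^\alpha/N\big).$$
Hence $\mathbb E_0Y^{-a}=\Phi_a(Q_\tau)+O(1/N)$.

On $\{\zeta<1\}$ we have $|z|\le B\zeta$. Use Taylor's formula if $\zeta<1$ and $|z|\le\frac12$, and (11) otherwise. This gives
$$(\Sigma^{(\tau)})^{-a}=Y^{-a}\Big[1+\mathbf 1_{\zeta<1}\Big(-az+\frac{a(a+1)}2z^2\Big)\Big]+O(B^4\zeta^3).$$
The linear term averages to zero over the signs. In the quadratic term replace $Y$ by $\eta+V$, at cost $O(B^3\zeta^2\omega)$.

The sign average of $(Z^{(\tau)})^2$ is $2\sum_{k\ne l}p_kp_l(\rho^{(\tau)}_{J_kJ_l})^2$. Replacing $\rho$ by $\hat\rho$ and dropping the indicator changes this by $O(\zeta_1^2+\zeta^3)$. Averaging over the labels then leaves $\langle(\hat\rho^{(\tau)})^2\rangle$ with coefficient
$$a(a+1)\,\mathbb E_0\Big[\frac{V^2(1-\sum p_k^2)}{(\eta+V)^{a+2}}\Big].$$
The Mecke formula, recalled in Appendix A, gives $\mathbb E_0[V^2\sum p_k^2\,e^{-uV}]=s(1-s)Q_0u^{s-2}e^{-Q_0u^s}$. Therefore
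$$\mathbb E_0\Big[\frac{V^2\sum p_k^2}{(\eta+V)^{a+2}}\Big]=\frac{s(1-s)}{a(a+1)}\,Q_0|\Phi_a'(Q_0)|. \tag{13}$$
By (5), the coefficient equals $a(a+s)\Phi_a(q)+O(\eta+\Lambda)$. ∎

Here is the contraction on which the proof depends. Let $d=(x_0^+)^sf_1(\tau_0t_0^+)$ be the new summand of $D$. By (7) and (12),
$$\mathbb E_0d\le\kappa_1\mathbb E_0\big[\sigma^{-s}-\operatorname{Re}(\Sigma^{(\tau_0)})^{-s}\big]=\kappa_1\big[\Phi_s(Q_0)-\operatorname{Re}\Phi_s(Q_{\tau_0})\big]+O(G).$$
By (5), (8) and $D\le2\delta q$, the last bracket is at most $(1+C\delta)D+C(\operatorname{Im}Q_1)^2/q$, with $C$ depending only on $s$. For small $\delta$ we conclude that
$$\mathbb E_0d\le\kappa D+C(\operatorname{Im}Q_1)^2+CG. \tag{14}$$
Using (5), we also take $\delta$ so small that for $|z-q|\le\delta q$,
$$\operatorname{Re}\big[(\bar z-q)(z-\Phi_s(z))\big]\ge\tfrac12|z-q|^2,\quad\operatorname{Im}z\,\operatorname{Im}\Phi_s(z)\le\tfrac14(\operatorname{Im}z)^2,\quad\kappa_0|\Phi_s'(z)|\le\kappa_1. \tag{15}$$

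**Lemma 3.** *With all entries taken from $R^{++}$, let*
$$U_1=|R_{00'}|^2,\quad U_2=R_{00}^{s-1}R_{00'}^2,\quad U_3=R_{00}^s-\Sigma^{-s},\quad U_4=(x_0x_{0'})^{\gamma/4}\psi(\rho_{00'}).$$
*Then $|U_j|\le CB^4\zeta^2$ for each $j$. Up to errors $O(\mathcal E)$,*
$$\mathbb E_0U_1=m^2\langle|\hat\rho|^2\rangle,\qquad\mathbb E_0U_2=qm\langle\hat\rho^2\rangle,\qquad\mathbb E_0U_3=sq\langle\hat\rho^2\rangle.$$

*Proof.* By (11) each $U_j$ is $O(B^2)$. For $U_4$, use $U_4\le(|R_{00'}|^4/x_0x_{0'})^{\gamma/4}$.

If $B\zeta\le\frac18$, then $\beta=\Sigma''^2/(\Sigma\Sigma')$ has modulus at most $\frac1{49}$, and
$$R_{00}=\frac1{\Sigma(1-\beta)},\qquad R_{00'}=-\frac{\Sigma''}{\Sigma\Sigma'(1-\beta)},\qquad x_0\ge\frac{cV}{|\Sigma|^2},\qquad x_{0'}\ge\frac{cV'}{|\Sigma'|^2}.$$
These two cases give the pointwise bounds.

When $B\zeta\le\frac18$ we also have $(\eta+V)/\Sigma=1+O(B\omega)$ and $\Sigma''^2/(VV')=Z''^2+O(B\zeta\zeta_1)$. So in either case, up to $O(B^5\zeta(\zeta\omega+\zeta_1))$, the variables $U_1,U_2,U_3$ equal $\mathbf 1_{\zeta<1}VV'$ times, respectively,
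$$\frac{|Z''|^2}{(\eta+V)^2(\eta+V')^2},\qquad\frac{Z''^2}{(\eta+V)^{s+1}(\eta+V')^2},\qquad\frac{sZ''^2}{(\eta+V)^{s+1}(\eta+V')}.$$
Average over signs, labels and weights as in Lemma 2. ∎

## 3. Control of the resolvent under an exponential tilt

Fix $|\lambda|\le\lambda_0$ and $\eta^\circ\ge0$. Define
$$M_n(\eta^\circ)=\mathbb Ee^{\lambda\Theta_n(\eta^\circ)},\qquad\mathbb E^\lambda U=\frac{\mathbb E[e^{\lambda\Theta_n(\eta^\circ)}U]}{M_n(\eta^\circ)},\qquad\mathbb E'U=\mathbb E^\lambda[U;\Lambda\le\delta'].$$
Bounds on $\mathbb E'$ are asserted for every fixed $\delta'<\delta$ and every fixed $A$, with constants that may depend on both. We write $\mathbb E'_n$ when the size matters.

Let $\theta^\circ=\Theta_n(\eta^\circ)-\Theta_{n+1}(\eta^\circ)$, so that $|\theta^\circ|\le\pi/2$. Consider an average $U=N^{-1}\sum_ju_j$ whose summands are permuted along with the rows. For any permutation invariant $F$, exchangeability gives
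$$\mathbb E^\lambda\Big[e^{-\lambda\theta^\circ}F^+\Big(U^+-\frac{n+1}Nu_0^+\Big)\Big]=0. \tag{16}$$
We use two consequences when $u_j\ge0$.

*Transfer.* We have $\mathbb E'_{n+1}U\le e^{\pi|\lambda|}\frac{n+1}N\mathbb E'_nu_0^+$, provided $\delta'$ is increased by $CK^{-s}$ on the right. Averages over pairs of indices transfer in the same way from size $n+2$ to size $n$.

*Iteration.* Suppose that $U\le K$ and $\mathbb E_0u_0^+\le\kappa U+\mathcal S$ on $\{\Lambda\le\delta\}$, where $\mathbb E'\mathcal S\le Cb$ and $b\ge K^{-2}$. Then $\mathbb E'U\le Cb$. To see this, take $\kappa e^{\pi\lambda_0}<1$ and transfer $O(\ln K)$ times. The total increase of $\delta'$ is $O(K^{-s}\ln K)$.

**Proposition 4.** *Uniformly in $\eta^\circ\ge0$,*
$$\mathbb E'G\le C/K,\qquad\mathbb P^\lambda(\Lambda>\delta/2)\le C/K. \tag{17}$$
*If $\eta^\circ=\eta\le1$, then also*
$$\mathbb E'[\Lambda^2+D]+\mathbb E^\lambda\theta^2\le C/K, \tag{18}$$
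$$\mathbb E'[(\operatorname{Im}Q_1)^2+D^2+G^2]\le CK^{-1-s/2}, \tag{19}$$
$$\mathbb E'|\eta\partial_\eta Q_1|\le C(\eta+K^{-1/4}). \tag{20}$$

*Proof. Step 1: off-diagonal entries.* Let $0<r\le1$. If $x_jx_k\ge r$, then $(x_jx_k)^s\psi(\rho_{jk})\le|R_{jk}|^2/r$. Otherwise this quantity is at most $r^{s/4}(x_jx_k)^{\gamma/4}\psi(\rho_{jk})$. Transfer the terms of the second kind to size $n-2$, and use the bound on $U_4$, or (11) when $j=k$. We obtain
$$\mathbb E'_nG_b\le Cr^{s/4}\,\mathbb E'_{n-2}G+\frac C{rN^2}\,\mathbb E'_n\sum_{j,k}|R_{jk}|^2\mathbf 1_{|R_{jk}|^2\ge rb^2}. \tag{21}$$
By transfer, $\mathbb E'\sum_j|R_{jj}|\le CN$. By (4), the last term of (21) is therefore at most $C/(rK)$. Take $b=0$, fix $r$ small and iterate. This gives $\mathbb E'G\le C/K$.

*Step 2: the order parameter.* Let $\chi$ be a Lipschitz function of $\Lambda$, with values in $[0,1]$, that vanishes for $\Lambda\ge\delta'$. Apply (16) with $U=Q_1$ and $F=\chi\,(\bar Q_1-q)$. By Lemma 1 and Step 1, replacing $F^+,U^+$ by $F,U$ costs $C_\chi/K$. By (12),
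$$\mathbb E_0\Big[e^{-\lambda\theta^\circ}\Big(Q_1-\frac{n+1}N\Sigma^{-s}\Big)\Big]=Q_1-\Phi_s(Q_1)+O\Big(G+\frac{\ln K}K+|\lambda|\sqrt{\mathbb E_0(\theta^\circ)^2}\Big).$$
With (15) and Cauchy–Schwarz, this bounds $\mathbb E^\lambda[\chi|Q_1-q|^2]$.

Next apply (16) with $U=D$ and $F=\chi$. By (14) and $\kappa e^{\pi\lambda_0}<1$, we get $\mathbb E^\lambda[\chi D]\le C\,\mathbb E^\lambda[\chi(\operatorname{Im}Q_1)^2]+C_\chi/K$. Together these bounds give
$$\mathbb E^\lambda\big[\chi\,(|Q_1-q|^2+D)\big]\le\frac{C_\chi}K+C\lambda^2\,\mathbb E^\lambda[\chi\,(\theta^\circ)^2], \tag{22}$$
where $C$ does not depend on $\chi$ or $A$. By (8), $\Lambda^2\le C(|Q_1-q|^2+D)$ on the support of $\chi$.

*Step 3: continuity in $\eta$.* Take $\chi$ supported in $[\delta/8,3\delta/4]$. The left side of (22) is then at least $c\,\mathbb E^\lambda\chi$, and for small $\lambda_0$ it absorbs the last term. Hence
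$$\mathbb P^\lambda(\delta/4\le\Lambda\le\delta/2)\le C/K.$$

To start the continuity argument, note that (4) gives
$$\frac1N\sum_j|\eta R_{jj}-1|^2\le\frac1N\operatorname{tr}\frac{H_n^2}{\eta^2+H_n^2}.$$
By Jensen's inequality, the untilted mean of the right side is at most $C\sum_k\mathbb E\min(1,H_{1k}^2/\eta^2)\le C\eta^{-\alpha}$. By interlacing, one row changes it by $O(1/N)$. Also $\eta^sq\to1$ as $\eta\to\infty$.

For large $\eta_*$, the bounded differences inequality therefore gives $\mathbb P(\Lambda(\eta_*)>\delta/4)\le e^{-cN}$. The tilt has density at most $e^{C|\lambda|N}$, so this probability remains exponentially small for small $\lambda_0$.

By (6), $\Lambda$ is Lipschitz in $\ln\eta$ as long as $\Lambda\le1$. It thus needs a fixed logarithmic length to cross $[\delta/4,\delta/2]$. Consequently
$$\mathbb P^\lambda(\Lambda(\eta)>\delta/2)\le e^{-cN}+C\int_\eta^{\eta_*}\frac{d\eta'}{N\eta'^2}\le\frac CK.$$

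*Step 4: the case $\eta^\circ=\eta$.* Now $\mathbb E_0\theta^2\le C(D+G)$, so the last term of (22) can again be absorbed. With (17), this proves (18).

Lemma 1 and Step 1 give $\mathbb E'[G^2+(1+|\Sigma|^{-1})^2\Delta^2]\le CK^{-1-s}$. Apply (16) with $U=\operatorname{Im}Q_1$ and $F=\chi U$. Replacing $F^+,U^+$ by $F,U$ now costs at most
$$C\,\mathbb E'\big[\Delta(|U|+\Delta+|\Sigma|^{-s}|\theta|)\big]\le CK^{-1-s/2}.$$
The remaining conditional expectation, which multiplies $F$, is
$$U-\tfrac{n+1}N\operatorname{Im}\Phi_s(Q_1)+O(G+|\lambda U|+|\lambda|D).$$
By (15),
$$\mathbb E^\lambda[\chi(\operatorname{Im}Q_1)^2]\le C_\chi K^{-1-s/2}+C\lambda^2\,\mathbb E^\lambda[\chi D^2].$$
With $U=D$ and $F=\chi D$, the replacement costs at most $CK^{-s}\,\mathbb E'[D+\Delta+d]$. So (14) gives
$$\mathbb E^\lambda[\chi D^2]\le C_\chi K^{-1-s}+C\,\mathbb E^\lambda[\chi(\operatorname{Im}Q_1)^2].$$
For small $\lambda_0$, these two inequalities yield (19).

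*Step 5: the derivative.* Let $b=K^{-1/4}$. Apply (22) at $(1+b)\eta$, keeping the tilt at $\eta$. By (18), $|Q_1-q|$ has mean $O(K^{-1/2})$ at both points. By (6), $\eta\partial_\eta Q_1$ differs from $[Q_1((1+b)\eta)-Q_1(\eta)]/b$ by $O(b)$. Since $q$ changes by $O(b\eta)$, we obtain (20). ∎

## 4. Asymptotic analysis of the phases

In this section $\eta^\circ=\eta\le1$ and $\varepsilon=\max(\eta,1/K)$. We write $U\simeq U'$ if $\mathbb E'|U-U'|\le C\varepsilon^c/K$ for some $c=c(\alpha)>0$, and use the same notation for numbers.

By Proposition 4 and Cauchy–Schwarz,
$$1/N\simeq0,\qquad(\eta+\Lambda)(D+G)\simeq0,\qquad(\Lambda+\Delta+|\theta|)\operatorname{Im}Q_1\simeq0. \tag{23}$$
The factor $n/N$ and the ratio $M_{n+1}/M_n=\mathbb E^\lambda e^{-\lambda\theta}$ are both $1+O(K^{-1/2})$. We drop them when they multiply quantities of size $O(K^{-1/2-c})$.

The next lemma, proved in Appendix B, says that entries of order one carry a negligible part of the Ward sum.

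**Lemma 5.** *For $0<r\le1$,*
$$\frac1{N^2}\,\mathbb E'\sum_{j,k}|R_{jk}|^2\mathbf 1_{|R_{jk}|^2\ge r}\le\frac{C\varepsilon^{s/2}}{rK}.$$

Insert this in (21) with $r=b=\varepsilon^{s/10}$. We get $G_b\simeq0$. Since $\zeta\le\zeta_b+2b$ and $\zeta_1\le\zeta_b$,
$$\zeta(\zeta\omega+\zeta_1)\le2\zeta\zeta_b+2b\,\zeta\omega.$$
Lemma 1 and Cauchy–Schwarz now show that $\mathcal E\simeq0$. Hence (12) and (23) give
$$\mathbb E_0\big[(\Sigma^{(\tau)})^{-a}-\sigma^{-a}\big]\simeq\Phi_a'(q)(Q_\tau-Q_0)+a(a+s)\Phi_a(q)\big\langle(\hat\rho^{(\tau)})^2-(\operatorname{Re}\hat\rho)^2\big\rangle. \tag{24}$$
The last average has real part $-\tau^2\langle(\operatorname{Im}\hat\rho)^2\rangle$.

**Higher powers of the phase.** Take real parts in (24). Form twice the equation at $\tau_0$ minus half the equation at $2\tau_0$. The terms in $\tau^2$ cancel, and we are left with
$$\mathbb E_0[\sigma^{-a}g_{2,a}(\tau_0\tan\theta)]\simeq|\Phi_a'(q)|D_2,\qquad D_2=\frac1N\sum_jx_j^sf_2(\tau_0t_j).$$
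For $a=s$, inequality (7) and iteration give $D_2\simeq0$. It follows that $\sigma^{-a}\theta^4\simeq0$ for both values of $a$. Since $\mathbb E'[\sigma^{-a}\theta^2]\le C/K$, Cauchy–Schwarz gives
$$\sigma^{-a}|\theta|^3\simeq0. \tag{25}$$

We may now expand the real part of (24) at $\tau_0$ to second order in $\theta$. Define $\tilde D$ by $D=\frac12s(1-s)\tau_0^2q\tilde D$. Using (5), we find
$$\mathbb E_0[\sigma^{-a}\theta^2]\simeq\Phi_a(q)\Big(\frac{1-s}{1+a}\,\tilde D+\frac{a+s}{1+a}\,2\langle(\operatorname{Im}\hat\rho)^2\rangle\Big). \tag{26}$$

**The source term.** Fix a Lipschitz cutoff $0\le\chi\le1$, equal to $1$ on $[0,\delta/2]$ and to $0$ beyond $3\delta/4$. Write $[U]_n=\mathbb E^\lambda[\chi(\Lambda)U]$ at size $n$. By (17), $[1]_n=1+O(1/K)$.

Passing to size $n+2$ changes the cutoff by $O(K^{-s})$ and the exponential weight by a factor $1+O(B\omega)$. By Lemma 3, $[U_j]_{n+2}\simeq[U_j]_n$. Exchangeability, (4) and (12) give
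$$[U_1]_{n+2}\simeq\frac1K\Big[\frac1N\sum_jx_j\Big]_{n+2}\simeq\frac mK.$$
Similarly, $\partial_\eta Q_1=-\frac sN\sum_{j,k}R_{jj}^{s-1}R_{jk}^2$, so (20) gives $[U_2]_{n+2}\simeq0$. Comparing with Lemma 3, we obtain
$$[\langle|\hat\rho|^2\rangle]_n\simeq\frac1{mK},\qquad[\langle\hat\rho^2\rangle]_n\simeq0,\qquad[U_3]_{n+2}\simeq0. \tag{27}$$
In particular $[2\langle(\operatorname{Im}\hat\rho)^2\rangle]_n\simeq1/(mK)$.

**The variance of the phase.** The new summand of $D$ is $d=\frac12s(1-s)\tau_0^2\sigma^{-s}(\theta^2+O(\theta^4))$. By exchangeability and (25)–(27),
$$[\tilde D]_{n+1}\simeq q^{-1}[\sigma^{-s}\theta^2]_n\simeq\kappa_0[\tilde D]_n+\frac{1-\kappa_0}{mK}.$$
Iterating $O(\ln K)$ times gives $[\tilde D]_n\simeq1/(mK)$. The two coefficients in (26) sum to one, so
$$[\sigma^{-a}\theta^2]_n\simeq\frac{\Phi_a(q)}{mK},\qquad a\in\{s,1\}. \tag{28}$$

## 5. Computation of the generating function

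Let $y_n=[\operatorname{Im}Q_1]_n$. We first show that $y_{n+2}\simeq y_{n+1}$. By exchangeability and (27),
$$[Q_1^{++}-Q_1^+]_{n+2}\simeq[U_3]_{n+2}\simeq0.$$
By the last relation in (23), $[\operatorname{Im}Q_1^+]_{n+2}\simeq y_{n+1}$. This proves the claim, for every size in our range.

Next we have
$$e^{-\lambda\theta}\operatorname{Im}\Sigma^{-a}=\operatorname{Im}\Sigma^{-a}-\lambda a\,\sigma^{-a}\theta^2+O(\sigma^{-a}|\theta|^3).$$
Changing the cutoff from size $n+1$ to size $n$ costs at most $C\,\mathbb E'[\Delta|\Sigma|^{-a}|\theta|]\le CK^{-1-s/2}$. Use the imaginary part of (24) at $\tau=1$, together with (25), (27) and (28). The result is
$$[\operatorname{Im}(R_{00}^+)^a]_{n+1}\simeq\Phi_a'(q)\,y_n-\frac{\lambda a\,\Phi_a(q)}{mK}. \tag{29}$$

For $a=s$, the left side is $\simeq y_{n+1}\simeq y_n$. By (5), $1-\Phi_s'(q)$ is at least one and equals $2+O(\eta)$. Hence $y_n\simeq-\lambda sq/(2mK)$.

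For $a=1$, we have $\Phi_1'(q)=-m/(sq)+O(\eta)$. All dependence on $\alpha$ cancels:
$$[\operatorname{Im}R_{11}]_N\simeq\frac\lambda{2K}-\frac\lambda K=-\frac\lambda{2K}. \tag{30}$$

*Proof of the Theorem.* Let $\lambda\neq0$ and $K_1=|\lambda|^{-1/2}$. We take $\lambda_0$ small enough that $K_1\ge K_0$. If $K_1>N$, then (2) follows from $|N_+-N/2|\le N/2$. Otherwise put $\eta_1=K_1/N\le1$.

*Intermediate scales.* Let $\tilde M(\eta)=\mathbb E[\chi(\Lambda)e^{\lambda\Theta_N(\eta)}]$. By (17), $\tilde M(\eta)=M_N(\eta)(1+O(1/K))$. By (6) and (17), the derivative of the cutoff contributes $O(1/K)$ to $\eta\partial_\eta\ln\tilde M$. Since $\partial_\eta\Theta_N=\operatorname{Im}\operatorname{tr}R$, equation (30) gives, for almost every $\eta\in[\eta_1,1]$,
$$\eta\,\partial_\eta\ln\tilde M=-\frac{\lambda^2}2+O\Big(|\lambda|\varepsilon^c+\frac1K\Big).$$
The integral of $\varepsilon^c$ against $d\eta/\eta$ is bounded uniformly in $N$. Therefore
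$$\ln M_N(\eta_1)-\ln M_N(1)=\frac{\lambda^2}2\ln\frac N{K_1}+O\Big(|\lambda|+\frac1{K_1}\Big). \tag{31}$$

*Large scales.* We use the entropy inequality [17, Theorem 6.6]. Let $\Theta$ be a function of independent variables, and let $\Theta^{(j)}$ be any function that does not depend on the $j$th one. Then, with $\phi(x)=e^x-x-1$,
$$\lambda\mathbb E[\Theta e^{\lambda\Theta}]-\mathbb Ee^{\lambda\Theta}\ln\mathbb Ee^{\lambda\Theta}\le\sum_j\mathbb E\big[e^{\lambda\Theta}\phi(-\lambda(\Theta-\Theta^{(j)}))\big].$$
Take $\Theta=\Theta_N(1)$, with the variables $(H_{jk})_{k\le j}$. Let $\Theta^{(j)}$ be the same quantity for the matrix with row and column $j$ removed. By (18), the right side is at most $C\lambda^2M_N(1)$. This says that $\partial_\lambda(\lambda^{-1}\ln M_N(1))\le C$. Since $\mathbb E\Theta=0$ by symmetry,
$$0\le\ln M_N(1)\le C\lambda^2. \tag{32}$$

*Small scales.* For real $x\ne0$,
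$$\arctan\frac\eta x=\frac{\eta x}{\eta^2+x^2}+O\Big(\frac{\eta^2}{\eta^2+x^2}\Big).$$
Summing over the eigenvalues shows that $U=\Theta_N(0)-\Theta_N(\eta_1)$ satisfies $|U|\le C\eta_1|\operatorname{tr}R(\eta_1)|$. By Step 1 of Proposition 4, $\mathbb E'|U|\le CK_1$ for every $\eta^\circ$. With (17), this gives
$$\mathbb E^\lambda e^{\pm\lambda U}\ge\mathbb E'[1\pm\lambda U]\ge1-C/K_1-C|\lambda|K_1.$$
With $\eta^\circ=\eta_1$ and the plus sign, the left side is $M_N(0)/M_N(\eta_1)$. With $\eta^\circ=0$ and the minus sign, it is the reciprocal. Hence
$$\ln M_N(0)-\ln M_N(\eta_1)=O(|\lambda|^{1/2}). \tag{33}$$
Combining (31), (32) and (33) proves (2). ∎

*Proof of the Corollary.* Taking $\lambda=u/\sqrt{\ln N}$ in (2) gives convergence of the moment generating function at every real $u$. This implies convergence in law and of all moments.

The upper bound in (3) is Chernoff's inequality with $\lambda=\pi x/\ln N$. For the lower bound, apply (2) at $\lambda$ and at $\lambda\pm(\ln N)^{-1/2}$. This shows that, under the tilt with $\eta^\circ=0$, the event $|\Theta_N(0)-\lambda\ln N|\le C_1\sqrt{\ln N}$ has probability at least $\frac12$. Choose $\lambda\ln N=\pi x+C_1\sqrt{\ln N}$ and undo the tilt. ∎

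## 6. Conclusion

For real symmetric matrices with independent, identically distributed, symmetric $\alpha$-stable entries, the index is asymptotically Gaussian with variance $\pi^{-2}\ln N$, for every $0<\alpha<2$. The exponent $\alpha$ sets the rate $\kappa_0=(2-\alpha)/(2+\alpha)$ at which the phases of the resolvent relax. Their stationary variance is fixed by the Ward identity, which is why the prefactor is universal.

The proof uses the exact stability of the entries in (9), and it uses the symmetry of the threshold at zero. It does not cover other laws in the same domain of attraction, or nonzero thresholds. It also leaves open the constant term in the variance and the tails beyond $c\ln N$.

## Appendix A. Proof of Lemma 1

*Deterministic bounds.* By (4) and (10),
$$\sum_{j\le n}|R^+_{jj}-R_{jj}|=\frac{h^T(\operatorname{Re}R)h}{\eta|\Sigma|}\le\frac1\eta,\qquad|R_{00}^+|\le\frac1\eta.$$
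The map $z\mapsto z^s$ is $s$-Hölder on the right half-plane, so Jensen's inequality gives $\Delta\le CK^{-s}$.

Since $|\rho_{jj}|\ge1$, we have $G_b\ge\sum\nu_j^2\ge1/n$. This is the lower bound of the lemma for $n\le N$. For $n>N$ it holds up to the factor $N/n\ge\frac12$, and we only use it in the form $1/N\le CG_b$.

For the upper bound, note that $2s<\gamma\le3s$. The inequality $2(x_jx_k)^{s-\gamma/2}\le x_j^{2s-\gamma}+x_k^{2s-\gamma}$, Jensen's inequality and (4) give
$$G\le\langle|\rho|^\gamma\rangle\le\frac C{N^2}\sum_{j,k}x_j^{2s-\gamma}|R_{jk}|^\gamma\le\frac{CK^{-\gamma/2}}N\sum_jx_j^{2s-\gamma/2}\le CK^{-s}.$$
The last step uses $0\le2s-\gamma/2\le s$.

*Negative moments.* Let $X$ be real symmetric with $0\preceq X\preceq1/\eta$ and $Q=N^{-1}\sum X_{jj}^s\ge c$. We claim that for each fixed $P$ and large $K$,
$$\sup_{v\in\mathbb R^n}\mathbb E\big((h+v)^TX(h+v)\big)^{-P}\le C. \tag{34}$$
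In the proof of (34), brackets denote averages with weights proportional to $X_{jj}^s$.

Let $y$ be a centred Gaussian vector of covariance $X$, and put $z_j=y_j/\sqrt{X_{jj}}$. Then
$$\mathbb Ee^{-\frac u2(h+v)^TX(h+v)}=\mathbb Ee^{\mathrm i\sqrt u\,y\cdot(h+v)}\le\mathbb Ee^{-cu^sQ\langle|z|^\alpha\rangle}.$$
Integrating against $u^{P-1}du$ reduces (34) to a bound on the negative moments of $\langle|z|^\alpha\rangle$.

Hölder's inequality gives $\langle z^2\rangle\le\langle|z|^\alpha\rangle^\vartheta\langle z^4\rangle^{1-\vartheta}$ with $\vartheta=2/(4-\alpha)$. All positive moments of $\langle z^4\rangle$ are bounded. It is therefore enough to bound the negative moments of $\langle z^2\rangle$.

This is a Gaussian quadratic form. Its eigenvalues $\mu_i\ge0$ satisfy $\sum\mu_i=1$ and
$$\sum_i\mu_i^2=\Big\langle\frac{X_{jk}^2}{X_{jj}X_{kk}}\Big\rangle\le\frac1{(NQ)^2}\sum_{j,k}|X_{jk}|^{2s}\le CK^{-s}.$$
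Here we used $X_{jk}^2\le X_{jj}X_{kk}$ and $\sum_kX_{jk}^2\le X_{jj}/\eta$. With $\mu=\max\mu_i$, the Laplace transform of the form is
$$\prod_i(1+2u\mu_i)^{-1/2}\le(1+2u\mu)^{-1/(2\mu)}.$$
Since $\mu\to0$ as $K\to\infty$, (34) follows.

*Moments of $B$.* Take $X=\operatorname{Re}R$ and $X_h=X-Xhh^TX/(h^TXh)$. The trace of the inverse Gram matrix of $h,h'$ gives
$$\|(\operatorname{Re}\boldsymbol\Sigma)^{-1}\|\le(h'^TX_hh')^{-1}+(h^TX_{h'}h)^{-1}.$$
We have $0\preceq X_h\preceq X$ and $\operatorname{tr}(X-X_h)\le1/\eta$. So $N^{-1}\sum(X_h)_{jj}^s\ge Q_0-CK^{-s}$, and (34) applies conditionally on $h$.

Given the weights and labels, $Z,Z',Z''$ are polynomials of degree two in the signs, with $L^2$ norms at most $\sqrt2S_0$. By Bonami's inequality [17], their $L^P$ norms are at most $C_PS_0$. Hence $\mathbb E_0B^P\le C$.

The same bound holds, uniformly, if we add to the Poisson processes one or two points with prescribed weights and labels and with random signs. Indeed, $h$ and $h'$ are then merely shifted, and $V$ and $V'$ increase.

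*Bounds on $\zeta_b$ and $\omega$.* The Mecke formula [16] computes the mean of a sum over points, or pairs of distinct points, of a Poisson process. That mean is the integral, against the intensity, of the expectation with those points added. We apply it to
$$\min(1,p_kp_l|\rho|^2)\le(p_kp_l)^{\gamma/2}\psi(\rho).$$
An added point of weight $w$ has $p\le\min(1,w/W)\le(1+W^{-1})\min(1,w)$. Moreover $\int\min(1,w)^{\gamma/2}w^{-1-s}dw<\infty$, because $\gamma>2s$. Thus
$$\mathbb E_0[B^P\min(1,S_b^2)]\le CG_b.$$

In the same way, $\min(1,|\sum p_kt_{J_k}|)^2$ is at most
$$2\sum_kp_kt_{J_k}^2\mathbf 1_{|t_{J_k}|\le1}+2\sum_k\min(1,p_k|t_{J_k}|)\mathbf 1_{|t_{J_k}|>1}.$$
Its mean with weight $B^P$ is at most $C\langle\min(t^2,|t|^s)\rangle\le CD$.

The entries $H_{00}$, $H_{0'0'}$ and $H_{00'}$ are independent of $B,V,V'$. Each satisfies $\mathbb E\min(1,u^2H_{00}^2)\le Cu^\alpha/N$, so they contribute $O(1/N)$.

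*Bound on $\Delta$.* The event $|Z|>\frac12$ contributes at most $C\,\mathbb E_0[B^4\zeta^2]\le CG$. On its complement, $|\Sigma|\ge V/2$. There (9) and (10) give, with $\varphi(u)=\min(u,u^s)$,
$$\Delta\le\frac{|\Sigma|^{-s}}N+C\sum_j\nu_j\,\varphi\Big(\Big|\sum_k\xi_k\sqrt{p_k}\,\rho_{jJ_k}\Big|^2\Big).$$
The function $\varphi$ is concave and subadditive. The sign average of each value of $\varphi$ above is therefore at most $\sum_kp_k^{\gamma/2}\psi(\rho_{jJ_k})$. One more use of the Mecke formula gives the bound $CG$. ∎

## Appendix B. Proof of Lemma 5

Put $z_{jk}=R_{jk}/\sqrt{x_j}$ and $v_{jk}=|z_{jk}|^2$, so that $\eta\sum_kv_{jk}=1$. With $L=K^{s/2}$, define
$$I_j=\eta\sum_kv_{jk}\min(v_{jk},L)\le L,\qquad\mathcal I=\frac1N\sum_jx_j^sI_j.$$
Split $z=z'+z''$, where $z''$ keeps the entries with $\max(v_{jk},x_k)>L$. Let $\mathcal T=\eta\sum_k\langle|z''_{\cdot k}|^2\rangle$. By transfer, (11) and the moments of $B$,
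$$\mathbb E'\mathcal T\le CK\,\mathbb E'[B^2;B>L]\le C/K.$$

The part $z'$ is uniformly small on average. It vanishes in the columns with $x_k>L$. In the other columns, (4) gives
$$\langle|z'_{\cdot k}|^2\rangle\le\frac{L^{1-s}}{NQ_0}\sum_j|R_{jk}|^{2s}\le CL^{1-s}(x_k/K)^s\le CLK^{-s}. \tag{35}$$

For the new row, (9) and (10) give $v_{00}^+=1/\sigma$ and
$$v^+_{0k}=\frac V\sigma\,|a'_k+a''_k|^2,\qquad a'_k=\sum_l\xi_l\sqrt{p_l}\,z'_{J_lk},$$
with $a''_k$ defined likewise from $z''$. Let $\epsilon>0$ be a small constant. On $\{|Z|\le\epsilon\}$ we have $\sigma\ge(1-\epsilon)(\eta+V)$. Distinguishing whether or not $|a''_k|\le\epsilon|a'_k|$, we find
$$v^+_{0k}\min(v^+_{0k},L)\le(1+C\epsilon)\frac{V^2|a'_k|^4}{(\eta+V)^2}+C_\epsilon L|a''_k|^2.$$

Now average over signs and labels at fixed weights. The mean of $\eta\sum_k|a''_k|^2$ is $\mathcal T$. By (35), the mean of $\eta\sum_k|a'_k|^4$ is at most
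$$\langle I\rangle\sum_lp_l^2+3\eta\sum_k\langle|z'_{\cdot k}|^2\rangle^2\le\langle I\rangle\sum_lp_l^2+CLK^{-s}.$$

In $\mathbb E_0[(x_0^+)^sI_0^+]$, the term $k=0$ contributes $O(\eta)$. The event $|Z|>\epsilon$ contributes $O(LG)=O(LK^{-s})$. Using $x_0^+\le1/\sigma$, and (13) with $a=s$, we obtain
$$\mathbb E_0[(x_0^+)^sI_0^+]\le(1+C\epsilon)\,\kappa_0|\Phi_s'(Q_0)|\,\mathcal I+C_\epsilon(\eta+K^{-s/2}+L\mathcal T).$$
By (15), the coefficient of $\mathcal I$ is at most $\kappa$ when $\epsilon$ is small. Iteration gives $\mathbb E'\mathcal I\le C\varepsilon^{s/2}$.

The same calculation with weight $x+x^2$ in place of $x^s$ only changes the coefficient of $\mathcal I$ to another constant. One transfer then gives
$$\mathbb E'\,\frac1N\sum_j(x_j+x_j^2)I_j\le C\varepsilon^{s/2}.$$
Finally, $\mathbf 1_{xv\ge r}\le(1+x)\min(v,1)/r$. Therefore
$$\frac1{N^2}\sum_{j,k}|R_{jk}|^2\mathbf 1_{|R_{jk}|^2\ge r}\le\frac1{rK}\cdot\frac1N\sum_j(x_j+x_j^2)I_j,$$
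which proves the lemma. ∎
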